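# Acyclicity Identifies All Causal Effects in Dense, Nonlinear and Confounded Latent Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the effects of interventions can be learned from observational data if the observed variables influence one another through a small number of latent factors. Existing answers rely on pure children, sparsity, linear non-Gaussian mechanisms, or the absence of hidden confounding. We show that acyclicity can replace these assumptions. In our models the observed variables load linearly on the factors, while the factors are arbitrary functions of observed variables, other factors and shared hidden causes. Under explicit matching conditions on the graph and mild conditions on the noise, the observational distribution generically determines the number of factors and the distribution under every intervention on the observed variables. The conditions cover graphs with $K$ factors and at most $5K+1$ observed variables in which every factor is adjacent to every other node. We prove that our main condition is also necessary for identification under arbitrary confounding, and we give a three-stage algorithm that recovers the loadings from the covariance matrix.

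## 1 Introduction

A central aim of causal structure learning is to predict the outcome of experiments that have not been run. In genomics, one wants to know how a cell responds when a set of genes is perturbed. Genes act on each other through unmeasured regulatory programs, and each program both transmits the effects of some genes and confounds others.

Squires et al. (2022) captured this situation with *latent factor causal models* (LFCMs), in which observed variables may cause latent ones. They recover the graph from tetrad constraints, assuming that the mechanisms are linear, that each observed variable has a single latent parent, and that the graph is bipartite. They list these assumptions as the limitations of their approach. Without them, clusters overlap, factors interact nonlinearly, and there may be no vanishing tetrad and no conditional independence among the observed variables. Moreover, the rotational indeterminacy of factor analysis becomes a causal ambiguity, because rotating the factors can turn a confounder into a mediator.

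We show that the absence of directed cycles removes this ambiguity. No variable is its own ancestor, so the factors that a variable listens to are orthogonal, in a precise sense, to the factors that it moves. When the observed variables sufficiently outnumber the factors, only one causal explanation satisfies these constraints.

**Contributions.** In Section 2 we define *latent-mediated causal models*. They allow dense loadings, edges between factors, nonparametric factor mechanisms and arbitrary confounding of the factors. Section 3 states four rank assumptions and shows that they hold generically under matching conditions on the graph.

Section 4 contains the main result, Theorem 1: the observational distribution determines all interventional distributions. Neither the causal order, nor the number of factors, nor the role of any variable is assumed known, and the noise may be Gaussian. For bipartite models with non-Gaussian factor noise we also recover the whole graph. The accompanying algorithm runs in polynomial time when the number of factors is fixed or when leaves are plentiful. Section 5 proves that the main assumption is necessary and that the constants in the other graphical conditions cannot be lowered.

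### 1.1 Related Work

**Rank constraints.** Among covariance-based methods that let observed variables cause latent ones, the closest is that of Dong et al. (2024). It recovers a Markov equivalence class in linear models, provided that every latent variable belongs to a group with enough pure children and lies in no triangle. Dong et al. (2025) give a score-based method for groups of latent variables with dedicated children. The nonlinear method of Kim and Zhou (2026) uses unique children, and Li et al. (2026) apply a Hessian rank constraint to one-factor measurement models. Dai et al. (2026) characterize equivalence for arbitrary latent structure, but in linear non-Gaussian models. None of these guarantees covers Example 1 below, even in its linear Gaussian version.

**Low-rank causal graphs.** Lopez et al. (2022) and Saulus et al. (2026) study graphs in which observed variables interact through factors. Their identifiability results concern factors that are deterministic functions of observed variables, so there is no hidden confounding. Frot et al. (2019) allow dense confounding, with exogenous factors and a sparse observed graph. Barber et al. (2022) and Hochsprung et al. (2026) identify linear effects in the presence of exogenous factors when the graph is known.

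**Multiple treatments and proxies.** When treatments and outcomes are labeled in advance, factor confounding leaves the effects undetermined up to a rotation (Kang et al., 2023). Point identification has been obtained from designated proxies (Kuroki and Pearl, 2014), from auxiliary variables or null treatments (Miao et al., 2023), and from sparse effects (Tang et al., 2023). We borrow from the last paper the idea of using linear combinations that cancel the factors as instruments.

**Tools.** Assumption 2 adapts the row-deletion property of Anderson and Rubin (1956) to an indefinite matrix. Our first stage uses the displacement-rank idea of Kailath et al. (1979), and the density condition in Theorem 2 is in the spirit of Hardt and Moitra (2013). Removing one sink at a time is familiar from equal-variance causal discovery (Ghoshal and Honorio, 2018). Noise distributions are recovered by the method of Kotlarski (1967).

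## 2 Problem Setup

**Definition 1.** Let $\mathcal G$ be a DAG on observed nodes $X_1,\dots,X_p$ and *factors* $L_1,\dots,L_K$, with no edge between two observed nodes. A *latent-mediated causal model* (LMCM) on $\mathcal G$ has structural assignments
$$X_i=\mu_i+a_i^\top L+\epsilon_i,\qquad L_k=f_k(\mathrm{pa}(L_k),\eta).$$
Here $(a_i)_k\ne0$ exactly when $L_k\to X_i$, and the $f_k$ are measurable. The terms $\epsilon_1,\dots,\epsilon_p,\eta$ are mutually independent, and each $\epsilon_i$ has mean zero and finite variance. The matrix $S=\mathrm{Cov}(L)$ is finite and invertible, and we center $L$ without loss of generality.

The random element $\eta$ is arbitrary and shared by all factors, so the factors may be confounded in any way. Up to null sets, every acyclic additive noise model with hidden causes, $X_i=g_i(X_1,\dots,X_{i-1},\eta)+\epsilon_i$, with finite variances is an LMCM. To see this, take as factors a basis of the span of the centered $g_i$, chosen greedily. The substantive restriction is that there are few factors, in the following sense.

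An observed node is a *leaf* if it has no children and a *regulator* otherwise. We write $V_0$ and $V_1$ for the two index sets. A factor is *regulated* if it has an observed parent. For a set $\mathcal U$ of factors, $\mathrm{ch}_X(\mathcal U)$ and $\mathrm{pa}_X(\mathcal U)$ denote its observed children and observed parents. A set of regulators is *ancestral* if it contains all observed ancestors of its members.

**Definition 2.** The graph $\mathcal G$ is *well-instrumented* if it satisfies the following conditions.

- **(a) [Double-leaf condition]** Every nonempty set $\mathcal U$ of factors has at least $|\mathcal U|+1$ children that are leaves.
- **(b) [Triple-neighbor condition]** For every set $\mathcal U$ of factors and every set $\mathcal T$ of regulated factors, not both empty,
$$|\mathrm{ch}_X(\mathcal U)\cup \mathrm{pa}_X(\mathcal T)|\ge 2(|\mathcal U|+|\mathcal T|)+1.$$
- **(c) [Instrument condition]** For every ancestral set $J$ of regulators, there is a maximum matching between $J$ and its latent parents such that the regulated factors can be assigned distinct observed parents not covered by this matching.

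Condition (c) holds whenever regulators outnumber their confounders, in the sense that
$$|\mathrm{pa}_X(\mathcal T)|\ge|\mathcal T|+|\mathrm{pa}(\mathrm{pa}_X(\mathcal T))|\quad\text{for all sets }\mathcal T\text{ of regulated factors.}\tag{1}$$
Indeed, any matching then leaves at least $|\mathcal T|$ members of $\mathrm{pa}_X(\mathcal T)$ uncovered, and Hall's theorem gives the assignment.

**Example 1 (complete graphs).** Let $K=m+R$ with $R\ge1$. List $m$ factors, followed by $m+3$ observed nodes. Then list $R$ further factors, with three observed nodes between consecutive ones. End with $2K+1$ observed nodes. Draw every forward edge that does not join two observed nodes. This graph has $p=m+3R+2K+1\le 5K+1$.

Every factor is a parent of all $2K+1$ leaves. If the last member of $\mathcal T$ is the $t$-th regulated factor, then $|\mathcal T|\le t$, and $\mathcal T$ has $m+3t$ observed parents, which together have $m+t-1$ parents. Hence (a), (b) and (1) hold. For $m\ge2$, no observed node has a single parent, and every two observed nodes are confounded.

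## 3 Covariance structure and genericity assumptions

Let $A$ be the $p\times K$ matrix with rows $a_i^\top$, and define
$$\Sigma=\mathrm{Cov}(X),\quad D=\mathrm{Cov}(\epsilon),\quad M=\Sigma-D,\quad N=\mathrm{Cov}(L,\epsilon),\quad H=AN.$$
The $j$-th column $\nu_j$ of $N$ records how the noise of $X_j$ moves the factors. In a linear model, $H_{ij}/D_{jj}$ is the total effect of $X_j$ on $X_i$ for $i\neq j$.

Let $R=\mathrm{rank}\,N$, and write $N=EN_0$ with $N_0\in\mathbb R^{R\times p}$. Put $W=[A,\ N_0^\top]$. For $I\subseteq[p]$, the matrices $A_I$ and $W_I$ consist of the rows in $I$, and $N_I$ consists of the columns in $I$. We write $\Pi_I$ for the coordinate projection of $\mathbb R^p$ onto $I$.

**Lemma 1.** *In every LMCM, $\nu_j=0$ for each leaf $j$, and $H_{ij}=0$ unless $X_j$ is a proper ancestor of $X_i$. Moreover,*
$$M=ASA^\top+AN+N^\top A^\top=WQW^\top,\qquad Q=\begin{pmatrix}S&E\\E^\top&0\end{pmatrix}.\tag{2}$$
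*If $W$ has full column rank, then $M$ has $K$ positive and $R$ negative eigenvalues, and $\ker M=\ker A^\top\cap\ker N$.*

*Proof.* A factor that is not a descendant of $X_j$ is independent of $\epsilon_j$. This gives the first sentence. Equation (2) follows by expanding $\mathrm{Cov}(AL+\epsilon)$. The Schur complement of $S$ in $Q$ is $-E^\top S^{-1}E$, which is negative definite. Thus $Q$ is invertible with signature $(K,R)$, and the remaining claims follow. ∎

So causation among the observed variables appears as negative eigenvalues of $\Sigma-D$, whatever the mechanisms are.

Call a set $J\subseteq V_1$ *closed* if $H_{ij}=0$ for all $i\in J$ and $j\notin J$. Every ancestral set is closed. We use four assumptions, all invariant under a change of basis in $\mathbb R^K$.

**Assumption 1 (Leaf redundancy).** The vectors $a_i$, $i\in V_0$, span $\mathbb R^K$, and still do so after any one of them is removed.

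**Assumption 2 (Row deletion).** After any one row of $W$ is removed, two disjoint sets of rows of rank $K+R$ remain.

**Assumption 3 (Relevance).** If $z$ is a nonzero vector of inclusion-minimal support in $\ker A^\top$ and $Nz=0$, then $z$ is supported on leaves.

**Assumption 4 (Instrument rank).** For every closed set $J$, we have $\mathrm{col}(\Pi_JA)\cap\mathrm{col}(N^\top)=\{0\}$.

If $A^\top z=0$, then $z^\top(X-\mu)=z^\top\epsilon$ is free of confounding and can serve as an instrument. Its covariance with the factors is $Nz$. Assumption 3 is a faithfulness condition: a minimal instrument that involves a regulator moves some factor. Assumption 4 concerns combinations of factors that are correlated with the noise in $J$ and with no other $\epsilon_j$. It says that each of them is correlated with an instrument built from $J$.

The following is proved in Appendix A.

**Proposition 1.** *Suppose that $\mathcal G$ satisfies (a) and (b), and that all $\epsilon_i$ have positive variance.*

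1. *For linear mechanisms and almost all edge weights, Assumptions 1–3 hold, and Assumption 4 holds if and only if $\mathcal G$ satisfies (c). Moreover, $H_{ij}\neq0$ exactly when $X_j$ is a proper ancestor of $X_i$.*
2. *Suppose also that (c) holds and that every factor with an observed ancestor is regulated. Consider a family of LMCMs on $\mathcal G$, indexed by a connected open set of parameters, in which $A$ and $N$ are real-analytic and which contains a linear model with generic weights. Then Assumptions 1–4 hold for almost all parameters.*

Part 2 applies, for instance, to polynomial mechanisms of any bounded degree when the noise has all moments.

## 4 Methods

The algorithm has three stages. The **first stage** finds the noise variances. The **second stage** finds leaves that span the factors, which reveals $\mathrm{Cov}(X,L)$ and determines $N$ up to a rotation. The **third stage** uses acyclicity to remove the rotation, one regulator at a time.

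Call a nonempty set $I\subseteq[p]$ a *certificate* if $M_{I,I}$ is positive semidefinite, its kernel is spanned by a single vector $z$ with no zero entry, and $Mz=0$ when $z$ is extended by zeros.

> **Algorithm 1.** Input: $\Sigma$.
>
> **Stage 1.** Draw a diagonal matrix $\Lambda$ with independent standard normal entries. For each $i$, choose $z\in\ker(\Lambda\Sigma-\Sigma\Lambda)$ with $z_i\ne0$, and set $D_{ii}=(\Sigma z)_i/z_i$. Let $M=\Sigma-D$, and let $K$ be its number of positive eigenvalues.
>
> **Stage 2.** List certificates by increasing size until their union contains a set $P$ of size $K$ with $M_{P,P}$ invertible. Let $C=M_{[p],P}M_{P,P}^{-1/2}$, with rows $c_i^\top$, and let $\Phi=CC^\top-M$.
>
> **Stage 3.** Let $J=\{j:\Phi_{jj}>0\}$, and set $\nu_l=0$ for $l\notin J$. While $J\ne\emptyset$, find $j\in J$ and $u\in\mathbb R^K$ with
> $$c_i^\top u=\Phi_{ij}\ \ (i\in J),\qquad \nu_l^\top u=\Phi_{lj}\ \ (l\notin J),\qquad \|u\|^2\le\Phi_{jj},\tag{3}$$
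> set $\nu_j=u$, and remove $j$ from $J$.
>
> Return $K$, $D$, $N=(\nu_1,\dots,\nu_p)$ and $A=C-N^\top$.

Our main result is proved in Appendix B. Primes denote the quantities of a rival model, which may have a different graph, causal order and number of factors.

**Theorem 1.** *Let $\mathcal M$ be an LMCM satisfying Assumptions 1–4. With probability one, Algorithm 1 returns $K$ and $D$, and returns $A$ and $N$ up to a change of basis in $\mathbb R^K$. Furthermore, let $\mathcal M'$ be any LMCM with the same covariance matrix $\Sigma$.*

*(i) If $\mathcal M'$ satisfies Assumptions 1 and 2, then $K'=K$, $D'=D$ and $H'=H$, and there is an invertible $\Gamma$ with*
$$A'=A\Gamma^{-1},\qquad N'=\Gamma N,\qquad S'=\Gamma S\Gamma^\top.$$

*(ii) Suppose in addition that $X$ has the same distribution in both models, and that the characteristic functions of the $\epsilon_i$ in $\mathcal M$ have no zeros. Then $(X,L')$ in $\mathcal M'$ has the same law as $(X,\Gamma L)$ in $\mathcal M$. The same holds under $\mathrm{do}(X_T=x_T)$, for almost every $x_T$ and every set $T$ of observed variables whose noise terms have positive densities.*

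*(iii) If $\mathcal M$ has $2K-1$ leaves, any $K$ of which have linearly independent loadings, then the conclusion of (i) holds for every $\mathcal M'$ with $K'+R'\le K+R$, with no further assumption on $\mathcal M'$.*

The rival model is never required to be generic or faithful. By Proposition 1, the theorem applies to almost all linear or polynomial models on the complete graphs of Example 1, including those with Gaussian noise.

The matrix $\Gamma$ has no bearing on interventions on $X$. In the bipartite setting of Squires et al. (2022), it can often be removed, however much the clusters overlap.

**Corollary 1.** *In the setting of Theorem 1(ii), let all $\epsilon_i$ have positive densities. Suppose that both models have no edges between factors and have mechanisms $L_k=f_k(\mathrm{pa}(L_k),\eta_k)$ with independent $\eta_k$. Suppose that in $\mathcal M$, for all $x$ in a set of positive measure, the variables $f_k(x,\eta_k)$ are nonconstant and at most one is Gaussian.*

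*Then $\Gamma$ is a scaled permutation matrix. Up to relabeling and rescaling of the factors, the two models have the same loadings and, for almost every $x$, the same laws of $f_k(x,\eta_k)$. In particular, they have the same graph once edges that do not influence these laws are discarded.*

We next count arithmetic operations, treating the one matrix square root as a primitive.

**Theorem 2.** *Under Assumptions 1–4:*

*(i) Stages 1 and 3 take $\mathcal O(p^3K^2)$ operations.*

*(ii) Stage 2 takes $p^{K+\mathcal O(1)}$ operations.*

*(iii) Suppose that for some $d\ge1$ the leaf loadings contain $d+1$ disjoint bases of $\mathbb R^K$, and the regulators can be split into $d$ sets on each of which the $\nu_j$ are linearly independent. Then a valid set $P$ for Stage 2 can be found in $p^{\mathcal O(1)}$ operations, without knowing $d$.*

*Proof.* (i) Stage 1 is Gaussian elimination. System (3) is feasible exactly when its linear equations are consistent and their minimum-norm solution obeys the norm bound. Stage 3 solves at most $p^2$ such systems, each with $p$ equations and $K$ unknowns.

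(ii) By Lemma 3 in Appendix B, certificates of size at most $K+1$ cover all leaves.

(iii) Consider the submodular function
$$g(I)=\mathrm{rank}\,M_{[p],I}-\frac{|I|}{d+1/2}.$$
Write $I_0=I\cap V_0$ and $I_1=I\cap V_1$. By Lemma 1,
$$\mathrm{rank}\,M_{[p],I}=\mathrm{rank}\,W_I\ge\mathrm{rank}\,A_{I_0}+\mathrm{rank}\,N_{I_1},$$
and the rank equals $K$ for $I=V_0$. The hypotheses give $|V_0\setminus I_0|\ge(d+1)(K-\mathrm{rank}\,A_{I_0})$ and $\mathrm{rank}\,N_{I_1}\ge|I_1|/d$. Therefore
$$g(I)-g(V_0)\ge|V_0\setminus I_0|\Big(\frac1{d+1/2}-\frac1{d+1}\Big)+|I_1|\Big(\frac1d-\frac1{d+1/2}\Big).$$
So $V_0$ is the unique minimizer of $g$. A submodular function can be minimized with polynomially many evaluations and operations (Schrijver, 2000).

Try each $d\le p$. Accept the minimizer $U$ if $M_{U,U}\succeq0$, $\mathrm{rank}\,M_{[p],U}=K$, and $\mathrm{rank}\,M_{U\setminus i,U\setminus i}=K$ for every $i\in U$. The set $V_0$ passes this test by Assumption 1. For any accepted $U$ and any $z$ supported on $U$, we have $z^\top Mz=0$ if and only if $Mz=0$. Hence every minimal dependent set of columns in $U$ is a certificate. These sets cover $U$, so $P$ can be chosen inside $U$. ∎

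### 4.1 Implementation Details

Suppose that $X$ has finite fourth moments and that $\hat\Sigma$ is computed from $n$ independent samples. Fix $\Lambda$, and carry out all rank, inertia and linear-system computations by elimination. Algorithm 1 is then a finite sequence of arithmetic operations, sign tests and one inverse square root of a positive definite matrix. Run it on $\hat\Sigma$, treating a tested quantity as zero when its absolute value is below $n^{-1/4}$.

Along the path that the algorithm follows on input $\Sigma$, every computed quantity is a smooth function of the input near $\Sigma$. Quantities that vanish at $\Sigma$ are therefore $\mathcal O_{\mathbb P}(n^{-1/2})$ at $\hat\Sigma$, and the others converge to nonzero limits. With probability tending to one, the sample version follows the same path. It then returns the correct $K$, and by the delta method its estimates of $D$ and $H$ are $\sqrt n$-consistent and asymptotically normal.

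## 5 Tightness Results

### 5.1 Necessity of the instrument condition

Consider a linear Gaussian LMCM with $\mu=0$, $D\succ0$ and
$$L=FL+BX+\eta,\qquad\eta\sim\mathcal N(0,\Omega).\tag{4}$$
The matrix $\Omega\succ0$ describes the confounding of the factors. With $\Theta=(I-F-BA)^{-1}$, we have $L=\Theta(B\epsilon+\eta)$, and so
$$N=\Theta BD,\qquad S=ND^{-1}N^\top+\Theta\Omega\Theta^\top.\tag{5}$$
In particular, Assumptions 1–4 do not involve $\Omega$. The following converse to Theorem 1 is proved in Appendix C.

**Theorem 3.** *Suppose that model (4) satisfies Assumptions 1 and 2 and violates Assumption 4 at a closed set $J$. Then for some $\Omega\succ0$ there is a second linear Gaussian LMCM with the same distribution of $X$ and different total effects. It has the same $K$, $R$ and leaves, and it satisfies Assumptions 1 and 2. If $K-R\ge\mathrm{rank}\,A_J$, such a model exists for almost every $\Omega\succ0$.*

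Combining Theorems 1 and 3 with Proposition 1 gives an exact graphical criterion.

**Corollary 2.** *Let $\mathcal G$ satisfy (a) and (b). For almost all edge weights in (4), the total effects are identifiable for every $\Omega\succ0$, among LMCMs satisfying Assumptions 1 and 2, if and only if $\mathcal G$ satisfies (c).*

### 5.2 The counting conditions

All models in this section are linear Gaussian.

**The LFCM conditions do not suffice once clusters may overlap.** Take the LFCM $L_1\to X_1,X_2,X_3\to L_2\to X_4,X_5,X_6$. As the noise variance of $L_2$ grows, $\mathrm{Cov}(X_{1:3}\mid L_2)$ tends to $\mathrm{Cov}(X_{1:3})$. One-factor covariance matrices with nonzero loadings and positive noise variances form an open set of symmetric $3\times3$ matrices. So, for large noise variance, we can write $X_{1:3}=\beta L_2+\alpha L_1'+\epsilon'$ with $L_2,L_1',\epsilon'_1,\epsilon'_2,\epsilon'_3$ independent. The same distribution thus arises from two exogenous factors, with no effects among the observed variables.

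**One leaf is not enough.** Let $L_1\to X_1,\dots,X_5$, let $L_2\to X_6,X_7,X_8$, and let $L_2=\gamma L_1+b^\top X_{1:5}+\eta_2$, where $b_5$ is the only zero entry of $b$. Conditions (b) and (c) hold, but $L_1$ has a single leaf child. We have $\mathbb E[L_1\mid X_{1:5}]=w^\top X_{1:5}$ with all $w_i\ne0$. Replacing $(b,\gamma)$ by $(b+tw,\gamma-t)$ preserves the law of $L_2$ given $X_{1:5}$, provided that $\mathrm{Var}(\eta_2)$ is large enough to be adjusted accordingly. For $t=-b_4/w_4$, the variable $X_4$ becomes a leaf and $X_5$ becomes a regulator.

**Two parents are not enough.** Let $L_1,\epsilon_1,\epsilon_2,\eta_2$ be independent with variances $1,6,9,7/18$, and let
$$X_1=2L_1+\epsilon_1,\qquad X_2=L_1+\epsilon_2,\qquad L_2=\tfrac16(X_1-2L_1)+\tfrac29(X_2-L_1)+\eta_2.$$
Add at least four leaves with generic loadings on both factors. Then (a) and (c) hold, and so does (b) without its final $+1$. The law of $(X_1,X_2,L_1,L_2)$ is invariant under swapping the indices 1 and 2. Hence either factor can be the confounder, with the other as the mediator.

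This ambiguity persists for nearby parameters. Orthonormalize $(L_1,L_2)$ in this order, and let $\theta_i$ be the angle of $\mathrm{Cov}(L,X_i)\in\mathbb R^2$. Rotating the frame by $\theta_1+\theta_2$ preserves the product of the first coordinates of these two vectors. So the rotated first factor also explains $\mathrm{Cov}(X_1,X_2)$.

## 6 Discussion

A complete Gaussian DAG on observed variables reveals nothing about causal direction. We have shown that the situation reverses when the interactions pass through few factors. Even a complete, nonlinear and confounded network can then be identified well enough to predict every intervention on its observed variables. For identifying causal effects, the unique cluster assumption, the linearity of the factor mechanisms and the absence of edges between factors can all be exchanged for matching conditions.

**Limitations.** The observed variables must load linearly on the factors, although the factors may be nonlinear features of other hidden quantities. Assumption 1 is substantive, since it asks that every factor be visible in the leaves. Not every LFCM is well-instrumented, and the first example of Section 5.2 shows that some must be excluded once overlapping clusters are allowed.

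When (c) fails and $K-R<\mathrm{rank}\,A_J$, Theorem 3 gives non-identifiability only for some $\Omega$, and we do not characterize generic $\Omega$. We do not know whether Stage 2 can always be done in polynomial time. Finally, our statistical guarantee is asymptotic and covers only second-order quantities, and we report no experiments.

## Appendix A. The rank assumptions are generic

We use Hall's theorem and the following fact (Edmonds, 1967). If the nonzero entries of a matrix are free parameters, then for almost all of their values its rank is the size of a maximum matching in its pattern.

*Proof of Proposition 1, part 1.* Let $B_0$ consist of the rows of $BD$ indexed by regulated factors. By (5), $N$ and $B_0$ have the same row space. The nonzero entries of $[A,B_0^\top]$ are free parameters.

*Assumptions 1 and 2.* After any one leaf is removed, (a) is Hall's condition for matching the factors to leaf children. After any one row of $[A,B_0^\top]$ is removed, (b) is Hall's condition for matching two copies of each column to distinct rows. This gives two disjoint sets of rows of full column rank. In particular $B_0$ has full row rank, so we may take $N_0=B_0$.

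*Assumption 3.* Fix $A$. Up to scale, $\ker A^\top$ has finitely many nonzero vectors $z$ of minimal support. If $z_j\ne0$ and $X_j\to L_k$, then $(B_0z)_k$ is a nonzero linear form in the entries of $B_0$. Hence $Nz\ne0$ for almost all $B_0$.

*The support of $H$.* For $i\ne j$, the entry $H_{ij}/D_{jj}$ is the sum over directed paths from $X_j$ to $X_i$ of the products of their edge weights. It is a nonzero polynomial exactly when such a path exists. So the closed sets are generically the ancestral sets.

*Assumption 4.* At $J$, the assumption says that
$$\mathrm{rank}\,[\Pi_JA,B_0^\top]=\mathrm{rank}\,A_J+R.$$
Generically, this holds exactly when some matching covers $\mathrm{rank}\,A_J$ columns of $\Pi_JA$ and all columns of $B_0^\top$. This is condition (c). ∎

*Proof of part 2.* Fix a linear member of the family with generic weights. Consider all entries of $H$ and all minors of the matrices $[\Pi_JA,N^\top]$, $J\subseteq[p]$. Those that are nonzero at the linear member are nonzero for almost every parameter, by analyticity. Fix such a parameter.

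At the linear member, the support of $H$ and the ranks of all $A_I$ are as large as the graph permits. So is the rank of $N$, because the rows of unregulated factors vanish throughout the family. These quantities are therefore unchanged. So are the closed sets and the minimal dependent sets of rows of $A$.

Each assumption is now a collection of lower bounds on ranks of the matrices above. In particular, Assumption 3 says that $[A,N^\top]$ has independent rows on every minimal dependent set of $A$ that contains a regulator. All these bounds are inherited from the linear member. ∎

## Appendix B. Proof of Theorem 1

### B.1 The three stages

**Lemma 2.** *Under Assumption 2, Stage 1 returns $D$ and $K$ for almost every $\Lambda$.*

*Proof.* Diagonal matrices commute, so (2) gives
$$\Lambda\Sigma-\Sigma\Lambda=[\Lambda W,W]\begin{pmatrix}0&Q\\-Q&0\end{pmatrix}[\Lambda W,W]^\top.$$
Fix $i$. Choose disjoint sets $I_1,I_2$ not containing $i$, with $W_{I_1}$ and $W_{I_2}$ invertible. For $\Lambda=\Pi_{I_1}$, the rows $I_1\cup I_2$ of $[\Lambda W,W]$ form an invertible block triangular matrix. Their determinant is therefore a nonzero polynomial in $\Lambda$.

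Hence, for almost every $\Lambda$, the matrix $[\Lambda W,W]$ has full column rank even after any one row is removed. The kernel of $\Lambda\Sigma-\Sigma\Lambda$ then equals $\ker[\Lambda W,W]^\top$, and for each $i$ it contains a vector with $z_i\ne0$. Every $z$ in this kernel has $W^\top z=0$, so $\Sigma z=Dz$. Lemma 1 gives $K$. ∎

**Lemma 3.** *Under Assumption 1, every leaf lies in a certificate of size at most $K+1$. Under Assumptions 2 and 3, every certificate consists of leaves.*

*Proof.* By Assumption 1, each leaf lies in a minimal set $I\subseteq V_0$ with dependent loadings. This set has size at most $K+1$. Its dependency $z$ is unique up to scale and has no zero entry. Since $N_I=0$, we have $M_{I,I}=A_ISA_I^\top$ and $Mz=0$. So $I$ is a certificate.

Conversely, let $I$ be a certificate with vector $z$. By Lemma 1, $A^\top z=0$ and $Nz=0$. If $\tilde z\in\ker A^\top$ is supported in $I$, then $\tilde z^\top M\tilde z=0$ by (2). As $M_{I,I}\succeq0$, the vector $\tilde z$ lies in its kernel and is a multiple of $z$. Thus $z$ has minimal support, and Assumption 3 gives $I\subseteq V_0$. ∎

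**Normalization.** Let $P$ be any set of size $K$ with $N_P=0$ and $A_P$ invertible. Then $M_{P,P}=A_PSA_P^\top\succ0$. Express the factors in the coordinates $M_{P,P}^{-1/2}A_PL$. This leaves $H$ and the assumptions unchanged, and makes $S=I$ and $A_P=M_{P,P}^{1/2}$. Equation (2) now gives $M_{[p],P}=(A+N^\top)M_{P,P}^{1/2}$. Hence the matrices of Stage 2 satisfy
$$C=A+N^\top,\qquad\Phi=CC^\top-M=N^\top N.\tag{6}$$

The next lemma is the central step. It shows that a regulator that *could* come last in $J$ has no effect, as measured by $H$, on any member of $J$, and that its column of $N$ is then determined.

**Lemma 4.** *Work in the normalization (6), and let Assumption 4 hold. Let $J$ be closed and nonempty, and form system (3) with the true vectors $\nu_l$, $l\notin J$.*

*(i) If $j$ is the last element of $J$ in a topological order, then $u=\nu_j$ solves (3).*

*(ii) If $u$ solves (3) for some $j\in J$, then $u=\nu_j$ and $J\setminus\{j\}$ is closed.*

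*Proof.* (i) For $i\in J$ we have $a_i^\top\nu_j=H_{ij}=0$, so $c_i^\top\nu_j=\nu_i^\top\nu_j=\Phi_{ij}$. The other conditions follow directly from (6).

(ii) Put $v=u-\nu_j$ and $y=N^\top v$. For $l\notin J$, the equations give $y_l=0$. For $i\in J$, they read $a_i^\top u+\nu_i^\top u=\nu_i^\top\nu_j$, which means $y_i=-a_i^\top u$. Therefore
$$N^\top v=y=-\Pi_JAu,$$
and Assumption 4 forces $y=0$.

In particular $\nu_j^\top v=0$, so $\|u\|^2=\Phi_{jj}+\|v\|^2$. The norm bound in (3) gives $v=0$. Finally, $\Pi_JA\nu_j=-y=0$ says that $H_{ij}=0$ for all $i\in J$. Hence $J\setminus\{j\}$ is closed. ∎

By Lemmas 2 and 3, Stage 2 finds $K$ leaves with independent loadings, so (6) holds. The initial set $J=\{j:\nu_j\ne0\}$ of Stage 3 is closed. By Lemma 4 and induction, Stage 3 never gets stuck and returns the true columns of $N$. This proves the claim about Algorithm 1.

### B.2 Parts (i) and (iii)

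*Proof of (i).* Choose $\Lambda$ for which Lemma 2 holds in both models. Then $D'=D$, $M'=M$ and $K'=K$.

Let $P$ consist of $K$ leaves of $\mathcal M'$ with independent loadings. Certificates depend only on $M$. The first half of Lemma 3, applied to $\mathcal M'$, and the second half, applied to $\mathcal M$, show that $P$ also consists of leaves of $\mathcal M$. Since $M_{P,P}$ is invertible, so is $A_P$.

Normalize both models using $P$. They then have the same $C$ and $\Phi$. Start with $J=\{j:\Phi_{jj}>0\}$. This set is closed for $\mathcal M$, and $\nu'_l=\nu_l=0$ outside it.

Suppose inductively that $J$ is nonempty and closed for $\mathcal M$, and that $\nu'_l=\nu_l$ for all $l\notin J$. Let $j$ be the last element of $J$ in a topological order of the *rival* graph. Then $H'_{ij}=0$ for all $i\in J$. By (6) for $\mathcal M'$, the vector $u=\nu'_j$ solves (3). Lemma 4(ii) gives $\nu'_j=\nu_j$ and shows that $J\setminus\{j\}$ is closed for $\mathcal M$.

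By induction $N'=N$, and so $A'=C-N'^\top=A$. Undoing the two normalizations gives $\Gamma$. ∎

*Proof of (iii).* Let $r=K+R$. By (2), both $M$ and $M'$ have rank at most $r$, and they agree off the diagonal. Fix $i$, and choose $I_1,I_2$ as in the proof of Lemma 2. The minor with rows $I_1\cup\{i\}$ and columns $I_2\cup\{i\}$ vanishes in both matrices. The only diagonal entry it involves is $(i,i)$, whose cofactor is $\pm\det M_{I_1,I_2}\ne0$. Hence $M'=M$. It follows that $W'$ has full column rank $r$, and Lemma 1 gives $K'=K$.

Let $V_0$ be the leaves of $\mathcal M$. If $z$ is supported on $V_0$ and $A^\top z=0$, then $Mz=0$, and so $A'^\top z=0$ and $N'z=0$. Thus there are $K\times K$ matrices $U_1,U_2$ with $a'_i=U_1a_i$ and $\nu'_i=U_2a_i$ for all $i\in V_0$.

Sort the $2K-1$ given leaves by a topological order of the rival graph. For $i$ among the first $K$ and $j$ among the last $K$,
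$$0=H'_{ij}=a_i^\top U_1^\top U_2a_j.$$
Both families of loadings are bases, so $U_1^\top U_2=0$. Then $M_{V_0,V_0}=A_{V_0}U_1^\top S'U_1A_{V_0}^\top$. This matrix has rank $K$, so $U_1$ is invertible and $U_2=0$.

Any set $P$ of $K$ of the given leaves therefore has $N_P=N'_P=0$, with $A_P$ and $A'_P$ invertible. The normalization and induction in the proof of (i) now apply without change. ∎

### B.3 Part (ii)

Normalize both models using the common set of leaves $P$ from the proof of (i). Then $A'=A$ and $\mu'=\mu=\mathbb EX$.

*Step 1: the noise laws agree.* Let $\varphi_j$ be the characteristic function of $\epsilon_j$. By Assumption 2, there are two disjoint sets of rows of $A$ that avoid $j$ and have rank $K$. So there are $z,\tilde z\in\ker A^\top$ with $z_j=\tilde z_j=1$ whose supports meet only in $j$. Put
$$Y=z^\top(X-\mu)=z^\top\epsilon,\qquad\tilde Y=\tilde z^\top(X-\mu)=\tilde z^\top\epsilon.$$
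Then $\mathbb Ee^{\mathrm itY}=\prod_l\varphi_l(z_lt)$ has no zeros. Since $Y$ has the same law in $\mathcal M'$, the characteristic function of $\epsilon'_j$ has no zeros either. Independence and zero means give
$$\frac{\mathrm i\,\mathbb E[\tilde Ye^{\mathrm itY}]}{\mathbb E[e^{\mathrm itY}]}=\frac{1}{\varphi_j(t)}\frac{d\varphi_j}{dt}(t),$$
and the same identity holds in $\mathcal M'$. The left side depends only on the law of $X$, and $\varphi_j(0)=1$. Hence $\epsilon_j$ and $\epsilon'_j$ have the same law.

*Step 2: the laws of $(X,L)$ agree.* In both models $P$ consists of leaves, so $\epsilon_P$ is independent of $(X_{P^c},L)$. Therefore
$$\mathbb E\,e^{\mathrm it^\top X_{P^c}+\mathrm is^\top(X_P-\mu_P)}=\mathbb E\big[e^{\mathrm it^\top X_{P^c}+\mathrm is^\top A_PL}\big]\prod_{l\in P}\varphi_l(s_l).$$
The product has no zeros and $A_P$ is invertible, so the law of $(X_{P^c},L)$ is the same in both models. Since $X_P=\mu_P+A_PL+\epsilon_P$, so is the law of $(X,L)$.

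*Step 3: the interventional laws agree.* For $j\in T$, let $q_j>0$ be the density of $\epsilon_j$. We claim that for every measurable $\psi\ge0$,
$$\mathbb E\left[\frac{\psi(X,L)}{\prod_{j\in T}q_j(X_j-\mu_j-a_j^\top L)}\right]=\int\mathbb E\big[\psi(X,L)\mid\mathrm{do}(X_T=x_T)\big]\,dx_T.\tag{7}$$
Fix $\eta$ and $\epsilon_{T^c}$. The denominator cancels the density of $\epsilon_T$, leaving a Lebesgue integral over $\epsilon_T$. In topological order, the map $\epsilon_T\mapsto X_T$ adds to each coordinate a measurable function of the earlier ones. It is therefore a bijection that preserves Lebesgue measure. The value of $(X,L)$ at $\epsilon_T$ equals the solution of the intervened system at the corresponding $x_T$. Changing variables and integrating over $\eta$ and $\epsilon_{T^c}$ proves (7).

By Steps 1 and 2, the left side of (7) is the same in both models. The right side integrates $\psi$ against a measure whose $X_T$-marginal is Lebesgue measure and whose conditional distributions are the interventional laws. By uniqueness of disintegration, these laws agree for almost every $x_T$. ∎

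**Remark (count data).** The theorem also holds when, in both models, $X_i$ is Poisson with mean $\lambda_i=\mu_i+a_i^\top L>0$ given its nondescendants. Then $\epsilon_i=X_i-\lambda_i$ is uncorrelated with every square-integrable function of the nondescendants of $X_i$. So $D$ is diagonal, and Lemma 1 and Sections B.1–B.2 are unchanged. Steps 1 and 2 are replaced by the identity
$$\mathbb E\Big[\psi(X_{P^c})\prod_{l\in P}(1-s_l)^{X_l}\Big]=\mathbb E\big[\psi(X_{P^c})e^{-s^\top\lambda_P}\big],\qquad s\in(0,1)^K,$$
for bounded $\psi$, together with uniqueness of Laplace transforms. Step 3 holds with Poisson probabilities in the denominator and counting measure in place of Lebesgue measure.

### B.4 Proof of Corollary 1

Apply part (ii) with $T=[p]$. Choose $x$ in the given set at which the interventional laws agree. Under $\mathrm{do}(X=x)$, both $L$ and $\Gamma L$ have independent coordinates.

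The Darmois–Skitovich theorem (see Comon, 1994) states that if two linear forms in independent random variables are independent, then every variable with nonzero coefficients in both is Gaussian. So each column of $\Gamma$ belonging to a non-Gaussian factor has exactly one nonzero entry. By invertibility, these entries lie in distinct rows.

If there is a Gaussian factor, say $L_K$, then the remaining coordinate of $\Gamma L$ is a nonzero multiple of $L_K$. Every other coordinate has the form $\alpha L_k+\beta L_K$. It is independent of the nonconstant variable $L_K$ only if $\beta=0$. Hence $\Gamma$ is a scaled permutation matrix. The other claims follow from $A'=A\Gamma^{-1}$ and the equality of the interventional laws. ∎

## Appendix C. Proof of Theorem 3

Since Assumption 4 fails at $J$, there is a nonzero vector $y=N^\top v_0=-\Pi_JAu_0$.

*Step 1: a direction to reflect.* We find $\Omega$ and $v$ such that
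$$N^\top v=y,\qquad\Pi_JASv=-y.\tag{8}$$

For the first claim, replace $J$ by the smallest closed set containing the support of $y$. The identity $y=-\Pi_JAu_0$ still holds. Let $j$ be the last element of $J$ in a topological order, so that $\Pi_JA\nu_j=0$. Then $J\setminus\{j\}$ is closed, so minimality gives $v_0^\top\nu_j=y_j\ne0$. We can therefore choose $t$ such that
$$w=u_0+t\nu_j-ND^{-1}N^\top v_0$$
satisfies $v_0^\top w>0$. The matrix
$$\Psi=\frac{ww^\top}{v_0^\top w}+I-\frac{v_0v_0^\top}{\|v_0\|^2}$$
is positive definite and maps $v_0$ to $w$. Take $\Omega=\Theta^{-1}\Psi\Theta^{-\top}$. By (5), $Sv_0=u_0+t\nu_j$, so $v=v_0$ satisfies (8).

For the second claim, we have $\dim\ker N^\top=K-R\ge\mathrm{rank}\,A_J$. Any two subspaces of equal dimension are exchanged by a symmetric orthogonal matrix, obtained by swapping their principal vectors. So for some symmetric $S$, the matrix $A_JS$ maps $\ker N^\top$ onto $\mathrm{col}(A_J)$. This property fails only on a proper algebraic set, so by (5) it holds for almost every $\Omega$. Then (8) has a solution $v\in v_0+\ker N^\top$.

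*Step 2: the reflection.* Replace $L$ by $S^{-1/2}L$ and $v$ by $S^{1/2}v$, so that $S=I$ and (8) still holds. Let $C=A+N^\top$. Then $M=CC^\top-N^\top N$ and $H=CN-N^\top N$, and (8) gives $\Pi_JCv=0$. Define
$$O=I-\frac{2vv^\top}{\|v\|^2},\qquad N'=ON,\qquad A'=C-N'^\top.$$
Since $N'^\top N'=N^\top N$, the pair $(A',N')$ gives the same $M$ in (2), and
$$H'=A'N'=H-\frac{2}{\|v\|^2}(Cv)\,y^\top.$$
The leaf rows of $C$ span $\mathbb R^K$, so $Cv\ne0$ and $H'\ne H$.

The difference $H'-H$ is supported on entries $(i,j)$ with $i\notin J$ and $j\in J$. Renumber the observed variables so that $J$ comes before its complement, each in topological order. As $J$ is closed, both $H$ and $H'$ are strictly lower triangular.

*Step 3: realization as an LMCM.* Let $d_i=\dim\mathrm{span}(a'_1,\dots,a'_i)$. We have $d_p=K$, because $a'_i=a_i$ on the leaves. Choose an orthonormal basis of $\mathbb R^K$ whose first $d_i$ vectors span $a'_1,\dots,a'_i$ for every $i$. In this basis, $a'_i$ is supported on the first $d_i$ coordinates. By triangularity of $H'$, the vector $\nu'_j$ vanishes on the first $d_j$ coordinates.

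Insert the factors in increasing order, placing $L'_k$ just before the first $X_i$ with $d_i\ge k$. Define
$$X_i=a_i'^\top L'+\epsilon'_i,\qquad L'_k=\sum_j\frac{N'_{kj}}{D_{jj}}\big(X_j-a_j'^\top L'\big)+\eta'_k,$$
where $\epsilon'\sim\mathcal N(0,D)$ and $\eta'\sim\mathcal N(0,I-N'D^{-1}N'^\top)$ are independent. The latter covariance is orthogonally similar to $I-ND^{-1}N^\top$, which is positive definite by (5).

If $N'_{kj}\ne0$, then $d_j<k$. So every assignment involves only earlier nodes, and the model is an LMCM. It has $L'=N'D^{-1}\epsilon'+\eta'$, hence $\mathrm{Cov}(L')=I$ and $\mathrm{Cov}(L',\epsilon')=N'$. Thus $X\sim\mathcal N(0,\Sigma)$, and the total effects are $H'D^{-1}\ne HD^{-1}$.

In both models the leaves are the indices with $\nu_j=0$, and their loadings agree up to the change of basis. Also $R'=R$ and $\mathrm{col}\,W'=\mathrm{col}[C,N^\top]=\mathrm{col}\,W$. So the new model satisfies Assumptions 1 and 2. ∎
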